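# Distributed Smoothed Newton Method: Near-Optimal $\tilde{\mathcal O}(d^{1/3})$ Round Complexity for Analytic Convex Objectives at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose DisSN, a deterministic Newton-type protocol for minimizing the average of $N$ convex functions of $d$ variables over a known network of diameter $D$. Local computation is unrestricted, and only communication is counted. Agents exchange gradients and low-rank Hessians of a Gaussian smoothing whose covariance is adapted to the objective. Suppose that the local functions are uniformly analytic, with radius of analyticity comparable to a known bound on the distance to a minimizer. Then DisSN reaches accuracy $\varepsilon$ in $\tilde{\mathcal O}(Dd^{1/3})$ rounds with $\tilde{\mathcal O}(d^2)$ bits per link in total. The accuracy, the size of the derivatives and $N$ enter only through logarithms. The same bounds hold for arbitrary convex polynomials of polylogarithmic degree.

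We also prove that the exponent $1/3$ is optimal on every connected network with polynomially many agents. The lower bound holds for all randomized protocols with messages of polynomial length, without a linear-span or oracle restriction. It matches the upper bound up to logarithms at accuracy $\exp(-\Theta(\log^2d))$, and up to $d^\delta$ at a sufficiently small inverse-polynomial accuracy.

## 1 Introduction

A connected network of $N$ agents wishes to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^Nf_i(x).\tag{1.1}$$
The convex function $f_i$ is private to agent $i$, and a message crosses one link per round. Newton-type methods accept messages of about $d^2$ numbers in the hope of needing few rounds.

Hu, Xie, Yuan and Zhang [1] recently gave such a method, DisGrem. For Lipschitz Hessians and bounded iterates, it reaches gradient norm $\varepsilon$ in $\mathcal O((1-\rho)^{-1}\varepsilon^{-1}\log(1/\varepsilon))$ rounds, where $1-\rho$ is the spectral gap. Their experiments concern a different regime. The dimension is moderate, the accuracy is near machine precision, and all five convex test objectives are analytic. They test low-rank Hessian compression empirically, and they list lower bounds with explicit spectral-gap dependence as an open direction.

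We ask how many rounds this regime requires. Dimension-free theory does not settle the question: even with arbitrarily many bounded derivatives, second-order oracle methods need order $\varepsilon^{-1/5}$ steps when $d$ is unrestricted [2]. Cutting-plane protocols depend only logarithmically on the accuracy, but take about $d$ sequential steps [3].

There are two obstacles. The first is that a Hessian at one point may describe the objective only in a tiny neighborhood. Gaussian smoothing enlarges this neighborhood, but isotropic smoothing has a bias that makes the rate polynomial in $1/\varepsilon$. We use Markov's inequality for polynomials to find a covariance with small bias under which a minimizer is only $\tilde{\mathcal O}(\sqrt d)$ standard deviations away. The second obstacle is that agents know their functions completely and may send anything, so oracle lower bounds do not apply. We hide a chain among many decoy chains inside a convex polynomial.

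Our results, all with unrestricted local computation, are the following.

- **A protocol with $\tilde{\mathcal O}(Dd^{1/3})$ rounds.** Theorem 5.6 gives $\tilde{\mathcal O}(\beta Dd^{1/3})$ rounds, where $\beta$ measures how closely the objective resembles a polynomial on a known ball containing a minimizer. For degree-$p$ polynomials, $\beta=p^2$. For functions analytic at the scale of that ball, $\beta$ is polylogarithmic. No strong convexity, similarity or trajectory assumption is needed.
- **Total traffic of polylogarithmically many Hessians.** Each link carries $\tilde{\mathcal O}(\beta^4d^2)$ bits during the whole run.
- **A matching lower bound for arbitrary protocols.** When $N$ and the message length are polynomial in $d$, $\Omega(D(d/\log d)^{1/3})$ rounds are necessary for convex polynomials of degree $\mathcal O(\log d)$ at quasi-polynomial accuracy (Theorem 6.1 and Corollary 6.2). In this regime the optimal worst-case dependence on the spectral gap is $(1-\rho)^{-1/2}$, up to logarithms.

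Section 2 discusses earlier work. Sections 3–5 contain the model, the protocol and its analysis, and Section 6 contains the lower bound. The longer proofs are in Appendices A and B.

## 2 Related work

**Second-order decentralized methods.** DisGrem [1] decentralizes the regularized Newton method of Mishchenko [4]. Agafonov et al. [5] combine consensus with cubic Newton steps and their acceleration. For general convex objectives, these rates are polynomial in $1/\varepsilon$. So are the optimal centralized rates [2, 6, 7].

**High-accuracy methods.** Vempala, Wang and Woodruff [3] solve distributed convex programs by cutting planes, with $\tilde{\mathcal O}(d^2)$ bits per agent and $\tilde{\mathcal O}(d)$ sequential steps. Path following with one universal barrier per agent [8] takes $\tilde{\mathcal O}(\sqrt{Nd})$ Newton steps. The closest upper bound to ours is due to Jambulapati, Liu and Sidford [9], who solve $\ell_p$ regression with $\tilde{\mathcal O}(d^{(p-2)/(3p-2)})$ linear systems. They rely on Lewis weights of the rows of a data matrix. Our covariance plays a similar role for objectives that have no such structure.

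**Gaussian smoothing and ball acceleration.** For Lipschitz convex functions, Bubeck et al. [10] obtain parallel depth $\tilde{\mathcal O}(d^{1/3}\varepsilon^{-2/3})$, and a lower bound of $\tilde\Omega(\sqrt d)$ at high accuracy. We use two ideas from this literature. One is the $(R/\theta)^{2/3}$ cost of acceleration with local steps of radius $\theta$ [11]. The other is the stability of Gaussian-smoothed Hessians [12]. Smoothing with a covariance adapted to estimated curvature appears in bandit optimization [13]. Our outer loop is the accelerated proximal point method [6, 14], with fixed parameters and amortized inner cost as in [2, 7]. Our Hessian compression is Frequent Directions [15]. The main new ingredient is the covariance selection of Lemmas 5.2 and 5.3.

**Lower bounds.** Splitting a chain between two distant agents is due to Arjevani and Shamir [16] and Scaman et al. [17], whose multi-round bounds restrict the vectors that agents may form. We combine this idea with the round elimination of Nisan and Wigderson [18]. The exponent $1/3$ also occurs in Nemirovski's lower bound for parallel nonsmooth oracles [19].

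## 3 Preliminaries and assumptions

### 3.1 Network model and notation

The network is a known connected undirected graph with $N\ge2$ vertices and diameter $D$. In each round, every agent may send a bit string to each neighbor. The string may depend arbitrarily on the agent's function, the messages it has received and, for randomized protocols, shared random bits. A protocol has *bandwidth* $B$ if no string is longer than $B$ bits. It *solves* (1.1) if every agent outputs a point $x$ with $f(x)-f_\star\le\varepsilon$, where $f_\star=\min f$.

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and tensors. The unit ball is $\mathbb B$, and $\zeta\sim\mathcal N(0,I_d)$. Logarithms are natural.

### 3.2 Assumptions

**Assumption 3.1.** An integer $p\ge2$ and constants $L\ge\varepsilon>0$ and $M\ge0$ are known.

1. Each $f_i$ is convex and $p+1$ times continuously differentiable. For all $x\in\mathbb R^d$,
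$$\|\nabla^jf_i(x)\|\le Le^{\|x\|}\quad(j=0,1,2),\qquad \|\nabla^{p+1}f_i(x)\|\le(p+1)!\,Me^{\|x\|}.$$
2. The function $f$ has a minimizer $x_\star\in\mathbb B$.

Any known bound on $\|x_\star\|$ can be made equal to one by rescaling. The complexity is governed by
$$\beta:=p^2\max\{1,(M/\varepsilon)^{1/p}\}.$$

Polynomials of degree at most $p$ have $M=0$ and $\beta=p^2$. For $\Lambda\ge1$, we call a convex instance with a minimizer in $\mathbb B$ *$(L,\Lambda)$-analytic* if
$$\|\nabla^jf_i(x)\|\le L\,j!\,\Lambda^je^{\|x\|}\qquad\text{for all }i,\ x\text{ and }j\ge0.\tag{3.1}$$
Thus $\Lambda$ is the ratio of the distance bound to the radius of analyticity. Quadratic, logistic, log-sum-exp and pseudo-Huber objectives satisfy (3.1), with a value of $\Lambda$ that depends on the data.

## 4 The DisSN algorithm

### 4.1 Design motivation

Put $\sigma=(d+2p+2)^{-1/2}$. Call a pair $(x,C)\in\mathbb R^d\times\mathbb R^{d\times d}$ *admissible* if $x\in\mathbb B$ and $\|C\|\le\sigma$. Define
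$$G(x,C)=\mathbb Ef(x+C\zeta),\qquad \Gamma(x,C)=G(x,C)-f(x),$$
$$g(x,C)=C^\top\mathbb E\nabla f(x+C\zeta),\qquad H(x,C)=\mathbb E\nabla^2f(x+C\zeta),\qquad S=C^\top HC.$$
The function $G$ is jointly convex, and the bias $\Gamma$ is nonnegative. Gaussian integration by parts gives
$$S(x,C)=\mathbb E\big[C^\top\nabla f(x+C\zeta)\,\zeta^\top\big].\tag{4.1}$$

**1. Bias versus distance.** The smoothed Hessian is stable over about one standard deviation, so we want $\|C^{-1}(x_\star-x)\|$ to be small. We also need small bias. We therefore shrink $C$ only where $S$ has eigenvalues of order $\Gamma/d$ or larger. For objectives resembling polynomials, such curvature certifies that $x_\star$ is not far away in these directions.

**2. Low rank suffices.** The proximal term used for acceleration makes small Hessian eigenvalues irrelevant. A trace bound shows that few eigenvalues are large.

### 4.2 DisSN: full algorithm

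Set
$$b=2000\beta,\qquad \ell=C_1\log(NdbL/\varepsilon),\qquad \xi=Le^{-\ell},\qquad \theta=\frac1{4\sqrt\ell},$$
$$R=70\sqrt{b^3d\ell},\qquad K=\lceil(R/\theta)^{2/3}\rceil,\qquad k=\lceil12000\,bR\rceil.$$
Call a quantity *moderate* if it is at most an absolute power of $\ell NdbL/\varepsilon$. Only finitely many moderate expressions occur below. We fix the absolute constant $C_1$ so large that each is at most $e^{\ell/8}$.

The root of a breadth-first spanning tree runs the algorithm. A *rank-$m$ query* at an admissible pair gives the root $\hat G,\hat g,\hat S$ satisfying
$$|\hat G-G|\le\xi,\qquad\|\hat g-g\|\le\xi,\qquad S\preceq\hat S\preceq S+\Big(\frac{\operatorname{tr}S}m+\xi\Big)I.\tag{4.2}$$
For $m\ge d$, the term $\operatorname{tr}S/m$ is omitted.

> **Algorithm 1 (DisSN).** Set $x=0$ and $\Delta=4L$. While $\Delta>\varepsilon$, execute the following phase.
>
> **(A) Covariance selection.** Set $C=\sigma I$ and repeat:
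> 1. Make rank-$d$ queries at $(x,C)$ and $(x,0)$. Let $\hat\Gamma$ be the difference of the two values, and let $\hat S$ be the matrix from the first query.
> 2. If $\hat\Gamma\le\Delta/4$, go to (B).
> 3. Let $\Pi$ project onto the eigenspaces of $\hat S$ with eigenvalues at least $\hat\Gamma/(2d)$. Set $C\leftarrow C(I-\Pi/2)$.
>
> **(B) Accelerated steps.** Define
> $$\Phi(w)=G(x+Cw/2,\,C/2),\qquad \Omega=\{w:\|w\|\le R,\ x+Cw/2\in\mathbb B\},\qquad\lambda=\frac{K^2\Delta}{841R^2}.$$
> Starting from $w_0=v_0=0$, compute for $j=0,\dots,K-1$
> $$y_j=w_j+\frac{29(v_j-w_j)}{K+29(j+1)},\qquad w_{j+1}=\operatorname{Prox}(y_j),\qquad v_{j+1}=\operatorname{proj}_\Omega\Big(v_j+\frac K{29}(w_{j+1}-y_j)\Big).$$
>
> **(C) Update.** Set $x\leftarrow x+Cw_K/2$ and $\Delta\leftarrow3\Delta/4$.

A query at $(x+Cw/2,C/2)$ approximates $\nabla\Phi(w)$ and $\nabla^2\Phi(w)$. We call it a query at $w$.

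> **Procedure Prox$(y)$.** For $s=\theta,2\theta,4\theta,\dots$:
> 1. Set $w=y$.
> 2. Repeat $\lceil48\ell s/\theta\rceil$ times: make a rank-$k$ query at $w$, set $q=\hat g+\lambda(w-y)$, and update
> $$w\leftarrow w+\arg\min\big\{\langle q,u\rangle+u^\top(\hat S+\lambda I)u:\ \|u\|\le\theta,\ w+u\in\Omega,\ \|w+u-y\|\le s\big\}.$$
> 3. Recompute $q$ at $w$. Return $w$ if
> $$\max_{z\in\Omega}\Big\{\langle q,w-z\rangle-\frac\lambda2\|z-w\|^2\Big\}\le Le^{-\ell/2}.$$

### 4.3 Communication cost per query

**Lemma 4.1.** A rank-$m$ query can be answered deterministically in $2D$ rounds, with $\mathcal O(\min\{m,d\}\,d\ell)$ bits per link. An additional $\mathcal O(d^2\ell)$ bits per link are needed when the matrix in the query changes.

## 5 Convergence analysis

Assumption 3.1 holds throughout this section. We first derive inequalities for $G$ along line segments. They show that step (A) produces small bias and a short distance to $x_\star$. Hessian stability then bounds the cost of step (B). Proofs not given here are in Appendix A.

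### 5.1 Markov inequalities for the smoothed objective

**Lemma 5.1.** Let $(x,C)$ and $(x',C')$ be admissible. Put
$$\varphi(\tau)=G\big((1-\tau)x+\tau x',\,(1-\tau)C+\tau C'\big),\qquad \omega=\max_{[0,1]}\varphi-\min_{[0,1]}\varphi.$$
Then $|\varphi'(0)|\le b\omega+\varepsilon/100$ and $\varphi''(0)\le b^2(\omega+\varepsilon)$.

**Lemma 5.2.** Let $(x,C)$ be admissible, let $\Pi$ be an orthogonal projector, and put $h=x_\star-x$. Then
$$\Gamma\le\operatorname{tr}S\le b\Gamma+\varepsilon,\tag{5.1}$$
$$\Gamma(x,C)-\Gamma\big(x,C(I-\Pi/2)\big)\ge\frac1b\Big(\frac12\operatorname{tr}(\Pi S)-\frac\varepsilon{100}\Big),\tag{5.2}$$
$$h^\top Hh\le4b^2\big(\Gamma+f(x)-f_\star+\varepsilon\big).\tag{5.3}$$

*Proof.* The function $t\mapsto G(x,C(I-\Pi)+tC\Pi)$ is convex and even, so it is nondecreasing for $t\ge0$.

On the segment from $(x,C)$ to $(x,0)$, we therefore have $\omega=\Gamma$. By (4.1), $\varphi'(0)=-\operatorname{tr}S$. Convexity gives the first inequality in (5.1), and Lemma 5.1 gives the second.

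On the segment to $(x,C(I-\Pi/2))$, the oscillation $\omega$ is the left side of (5.2), and $\varphi'(0)=-\operatorname{tr}(\Pi S)/2$. Lemma 5.1 gives (5.2).

On the segment to $(x_\star,0)$, convexity and $G\ge f_\star$ give $\omega=\Gamma+f(x)-f_\star$. Write $A=\nabla^2f(x+C\zeta)\succeq0$. Then
$$h^\top Hh\le2\,\mathbb E\big[(h-C\zeta)^\top A(h-C\zeta)\big]+2\,\mathbb E\big[(C\zeta)^\top A(C\zeta)\big].$$
The two expectations equal $\varphi''(0)$ for the segments to $(x_\star,0)$ and to $(x,0)$, respectively. Lemma 5.1 gives (5.3). ∎

### 5.2 Covariance selection

**Lemma 5.3.** Suppose that $x\in\mathbb B$, $f(x)-f_\star\le\Delta$ and $\Delta>\varepsilon$. Then step (A) stops after at most $8b\ell$ updates, with
$$\Gamma(x,C)\le0.3\Delta,\qquad\|C^{-1}(x_\star-x)\|\le R.$$

*Proof.* Updates preserve admissibility and invertibility. At an update, $\hat\Gamma>\Delta/4$ and $|\hat\Gamma-\Gamma|\le2\xi$. Hence $\Gamma\ge\Delta/5$ and $|\hat\Gamma-\Gamma|\le\Gamma/20$.

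*The bias contracts.* By the definition of $\Pi$,
$$\operatorname{tr}((I-\Pi)S)\le\operatorname{tr}((I-\Pi)\hat S)\le\hat\Gamma/2\le0.6\,\Gamma.$$
Thus (5.1) gives $\operatorname{tr}(\Pi S)\ge0.4\,\Gamma$. By (5.2) and $\varepsilon\le5\Gamma$, the update multiplies $\Gamma$ by at most $1-1/(7b)$. Initially $\Gamma\le11L$, by (A.2). After $\lceil7b\ell\rceil$ updates, $\Gamma\le11\xi<\Delta/5$, so no further update occurs.

*The distance grows only additively.* Put $h=x_\star-x$ and $w=C^{-1}h$. The update replaces $w$ by $(I+\Pi)w$, which increases $\|w\|^2$ by $3\|\Pi w\|^2$. By (5.3), $w^\top Sw=h^\top Hh\le44b^2\Gamma$. Consequently,
$$3\|\Pi w\|^2\le\frac{6d}{\hat\Gamma}\,w^\top\hat Sw\le300\,b^2d+\frac{24d\xi}\varepsilon\|w\|^2.$$
Initially $\|w\|^2\le4/\sigma^2$, and $(1+24d\xi/\varepsilon)^{8b\ell}\le2$. The final value of $\|w\|^2$ is therefore at most $2(4/\sigma^2+2400\,b^3d\ell)\le R^2$. ∎

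### 5.3 Newton steps with compressed Hessians

**Lemma 5.4.** Let $y\in\Omega$ and $\Psi(w)=\Phi(w)+\frac\lambda2\|w-y\|^2$. Let $\bar w$ minimize $\Psi$ on $\Omega$, and suppose that $\Psi(\bar w)\le f_\star+6\Delta$. Then Prox$(y)$ makes $\mathcal O(\ell(1+\|\bar w-y\|/\theta))$ queries and returns $w\in\Omega$ with $\|w-\bar w\|\le e^{-\ell/8}$.

**Proposition 5.5.** If a phase starts with $x\in\mathbb B$ and $f(x)-f_\star\le\Delta$, then step (B) makes $\mathcal O(K\ell)$ queries. The new point lies in $\mathbb B$ and has objective gap at most $3\Delta/4$.

### 5.4 Global rates

**Theorem 5.6.** Under Assumption 3.1, DisSN solves (1.1) deterministically in
$$\mathcal O\big(D\,\beta\,d^{1/3}\ell^3\big)\ \text{ rounds},\qquad \ell=\mathcal O\big(\log(Nd\beta L/\varepsilon)\big).$$
Its bandwidth is $\mathcal O(d^2\ell)$, and each link carries $\mathcal O(\beta^4d^2\ell^5)$ bits in total.

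*Proof.* Initially $f(0)-f_\star\le4L$. By Proposition 5.5, $\mathcal O(\ell)$ phases suffice. Each phase has $\mathcal O(b\ell)$ rank-$d$ queries and $\mathcal O(K\ell)$ rank-$k$ queries, and the latter all use the same matrix. Here
$$K=\mathcal O(bd^{1/3}\ell^{2/3}),\qquad k=\mathcal O(b^{5/2}d^{1/2}\ell^{1/2}).$$
Lemma 4.1 gives the stated number of rounds, and a traffic per link of
$$\mathcal O(bd^2\ell^3+Kkd\ell^3)=\mathcal O\big(bd^2\ell^3+b^{7/2}d^{11/6}\ell^{25/6}\big).$$
Finally, the root broadcasts its point with $\mathcal O(\ell)$ bits per coordinate. Running the algorithm with $\varepsilon/2$ absorbs this rounding. ∎

**Corollary 5.7.**

1. Convex polynomials of degree at most $p$ that satisfy Assumption 3.1 can be minimized in $\mathcal O(Dp^2d^{1/3}\ell^3)$ rounds, with $\mathcal O(p^8d^2\ell^5)$ bits per link.
2. For $\varepsilon\le L$, every $(L,\Lambda)$-analytic instance can be solved in $\mathcal O(D\Lambda d^{1/3}\ell^5)$ rounds, with $\mathcal O(\Lambda^4d^2\ell^{13})$ bits per link. Here $\ell=\mathcal O(\log(Nd\Lambda L/\varepsilon))$.

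*Proof.* In the first case take $M=0$. In the second, take $p=2+\lceil\log(L\Lambda/\varepsilon)\rceil$ and $M=L\Lambda^{p+1}$, and replace $L$ by $2L\Lambda^2$. Then $\beta\le e\Lambda p^2$. ∎

**Remark 5.8.** On $\mathbb B$ we have $\|\nabla f\|^2\le2e^2L(f-f_\star)$, with $L$ as in Assumption 3.1. Corollary 5.7 therefore also covers the gradient-norm criterion of [1]. The gain does require high smoothness: for merely Lipschitz Hessians, Theorem 5.6 does not improve on accelerated cubic Newton methods.

## 6 Lower bound for arbitrary protocols

**Theorem 6.1.** There are absolute constants $c_2,C_2>0$ with the following property. Consider any connected network, a bandwidth $B$ and an even integer $r\ge2$. Put
$$Z=N^3d(B+1),\qquad X=\frac d{Z^{10/r}\log Z},\qquad L=NZ^5(2r)^r,\qquad\varepsilon=\tfrac14d^{-r/2},$$
and suppose that $X\ge C_2$. Suppose also that a randomized protocol of bandwidth $B$ solves, with probability at least $2/3$, every $(L,1)$-analytic instance consisting of polynomials of degree at most $r$. Then the protocol needs at least $c_2DX^{1/3}$ rounds in the worst case.

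The proof is in Appendix B.

**Corollary 6.2.** Fix $a\ge3$. Let $N\le d^a$ and $d^2\log^3d\le B\le d^a$, with $d$ sufficiently large. Consider $(L,1)$-analytic instances on any connected network.

1. Let $L/\varepsilon=\exp(C_a\log^2d)$, for a sufficiently large constant $C_a$. The optimal number of rounds, deterministic or randomized, lies between
$$\Omega_a\big(D(d/\log d)^{1/3}\big)\qquad\text{and}\qquad\mathcal O_a\big(Dd^{1/3}\log^{10}d\big).$$
2. For every $\delta>0$ there is a constant $C_{a,\delta}$ such that $Dd^{1/3-\delta}$ rounds are necessary when $L/\varepsilon=d^{C_{a,\delta}}$. This holds already for polynomials of a fixed degree depending on $a$ and $\delta$.

*Proof.* By scaling, only the ratio $L/\varepsilon$ matters, and increasing it cannot make the problem easier. We have $Z\le2d^{4a+1}$. For the first claim, take $r=2\lceil\log Z\rceil$ in Theorem 6.1 and compare with Corollary 5.7. For the second, take an even constant $r>10(4a+2)/\delta$. ∎

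**Remark 6.3 (Spectral gap).** Let $W$ be a symmetric doubly stochastic matrix supported on the network, with $\rho=\|W-\mathbf 1\mathbf 1^\top/N\|<1$. A scaled Chebyshev polynomial $P$ of degree $\mathcal O((1-\rho)^{-1/2}\log N)$ satisfies $P(1)=1$ and $|P|<1/N$ on $[-\rho,\rho]$. Every entry of $P(W)$ is then positive, which gives the classical bound $D=\mathcal O((1-\rho)^{-1/2}\log N)$. On a path with Metropolis weights, $D=\Theta((1-\rho)^{-1/2})$. In the regime of Corollary 6.2(1), $\tilde{\mathcal O}((1-\rho)^{-1/2}d^{1/3})$ rounds therefore always suffice, and this order is necessary on paths.

## 7 Conclusion and future directions

For convex objectives that are analytic at the scale of the distance to a solution, the round complexity at high accuracy is $Dd^{1/3}$ up to logarithms, in the regime of Corollary 6.2. A total traffic of polylogarithmically many Hessians attains it, and longer messages of polynomial length cannot lower the exponent.

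These are statements about communication. DisSN uses a spanning tree and Gaussian expectations, and we have not bounded its arithmetic cost. We have also not determined the optimal dependence on $\Lambda$, the optimal power of $\log(1/\varepsilon)$, or the exact exponent for each fixed polynomial degree.

## Appendix A. Proofs for the upper bound

Put $Y=\sigma\|\zeta\|$. The formula for chi-square moments and Gaussian concentration give
$$\mathbb EY^{2p+2}\le1,\qquad\mathbb Ee^{tY}\le e^{t+t^2\sigma^2/2}\quad(t\ge0).\tag{A.1}$$
For admissible pairs, $\|x+C\zeta\|\le1+Y$. Since $\sigma^2\le1/7$, it follows that
$$|G|,\ \|g\|,\ \|S\|\le8L,\qquad 0\le G-f_\star\le11L.\tag{A.2}$$
The same bounds justify differentiating twice under the expectation.

### A.1 Proof of Lemma 4.1

First ignore rounding. The root broadcasts the query, and each agent computes its local quantities $G_i$, $g_i$ and $S_i\succeq0$. Values, gradients and traces are summed up the tree. If $m\ge d$, the matrices are summed as well.

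If $m<d$, agent $i$ forms the sum $A_i$ of $S_i/N$ and the matrices received from its children. It sends a $d\times m$ factor of $(A_i-\mu_iI)_+$, where $\mu_i$ is the $(m+1)$-st largest eigenvalue of $A_i$. The discarded matrix $E_i\succeq0$ satisfies $\|E_i\|=\mu_i\le\operatorname{tr}E_i/m$. The root obtains $\tilde S=S-\sum_iE_i\succeq0$. Hence $\sum_i\operatorname{tr}E_i\le\operatorname{tr}S$, and
$$\tilde S\preceq S\preceq\tilde S+(\operatorname{tr}S/m)I.$$

Now include rounding. By (4.1) and (A.1), the local quantities are $\mathcal O(dL)$-Lipschitz in $(x,C)$ near the admissible set. Rounding a factor preserves positive semidefiniteness. With $\mathcal O(\ell)$ bits per transmitted number, the total perturbation of each aggregate is at most $\xi/10$, measured in trace norm for matrices.

Thus $\tilde S=S-\sum_iE_i+E$, where $E$ has trace norm at most $\xi/10$, and $\sum_i\operatorname{tr}E_i\le\operatorname{tr}S+\xi/10$. Let $\hat t$ be the received trace. Then $\hat S=\tilde S+(\hat t/m+\xi/2)I$ satisfies (4.2). For $m\ge d$, omit $\hat t/m$. ∎

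### A.2 Proof of Lemma 5.1

For fixed $\zeta$, the segment from $x+C\zeta$ to $x'+C'\zeta$ lies in $(1+Y)\mathbb B$ and has length at most $2(1+Y)$. Along it, the degree-$p$ Taylor polynomial of $f$ at $\tau=0$ has remainder at most
$$Me^{1+Y}\big(2\tau(1+Y)\big)^{p+1}.$$
By Cauchy–Schwarz and (A.1), the expectation of this bound is at most $9M(4\tau)^{p+1}$. The Taylor polynomial has integrable values on $[0,1]$, and hence integrable coefficients. Its expectation $P$ is a polynomial of degree at most $p$ with $P'(0)=\varphi'(0)$ and $P''(0)=\varphi''(0)$.

Put $\tau_0=2p^2/b\le10^{-3}$ and $\eta=9M(4\tau_0)^{p+1}$. On $[0,\tau_0]$ we have $|P-\varphi(0)|\le\omega+\eta$.

Markov's inequality states that $\|Q'\|_\infty\le(2p^2/\tau_0)\|Q\|_\infty$ for every polynomial $Q$ of degree at most $p$ on an interval of length $\tau_0$. Applying it once, and then a second time, gives
$$|\varphi'(0)|\le b(\omega+\eta),\qquad\varphi''(0)\le b^2(\omega+\eta).$$
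The definition of $\beta$ gives $M\tau_0^p\le10^{-3p}\varepsilon$. Therefore
$$b\eta=72p^2M(4\tau_0)^p\le72p^2(0.004)^p\varepsilon\le\varepsilon/100.\qquad∎$$

### A.3 Proof of Lemma 5.4

**Step 1: Hessian stability.** We claim that for $w,w+v\in\Omega$ with $\|v\|\le\theta$,
$$\nabla^2\Phi(w+v)\preceq2\nabla^2\Phi(w)+\xi I.\tag{A.3}$$
Fix a unit vector $u$, and put
$$\psi(\zeta)=\tfrac14(Cu)^\top\nabla^2f\big(x+C(w+\zeta)/2\big)(Cu)\in[0,Le^{1+Y}].$$
Then $u^\top\nabla^2\Phi(w)u=\mathbb E\psi$, and
$$u^\top\nabla^2\Phi(w+v)u=\mathbb E\big[\psi(\zeta)e^{\langle v,\zeta\rangle-\|v\|^2/2}\big].$$
The event $\langle v,\zeta\rangle\le\log2$ contributes at most $2\mathbb E\psi$. By Hölder's inequality with exponents $(4,4,2)$, its complement contributes at most
$$20L\exp\big(-(\log2)^2/(4\theta^2)\big)\le20Le^{-1.9\ell}\le\xi.$$
This proves (A.3).

Write $S=\nabla^2\Phi(w)$ and $\mathcal D(u)=\Psi(w+u)-\Psi(w)-\langle\nabla\Psi(w),u\rangle$. Since $\xi\le\lambda/2$, using (A.3) in both directions gives
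$$\tfrac14u^\top(S+\lambda I)u\le\mathcal D(u)\le u^\top(S+\lambda I)u\tag{A.4}$$
whenever $w+u\in\Omega$ and $\|u\|\le\theta$. Strong convexity also gives $\lambda\|u\|^2\le2\mathcal D(u)$.

**Step 2: compression error.** Put $\gamma=\Psi(w)-\Psi(\bar w)$. At a query point, the bias is at most $\Phi(w)-f_\star\le\gamma+6\Delta$. By (5.1), $\operatorname{tr}S\le b(\gamma+7\Delta)$. Since $R^2/K^2\le R$, the choice of $k$ gives $7b\Delta/k\le\lambda/2$. Hence
$$S\preceq\hat S\preceq S+(\lambda+b\gamma/k)I.\tag{A.5}$$

**Step 3: contraction.** Consider the first radius $s$ with $s\ge\|\bar w-y\|$. It satisfies $s\le\max\{\theta,2\|\bar w-y\|\}\le4R$. Put
$$\alpha=\frac\theta{2s},\qquad u'=\alpha(\bar w-w),\qquad P=-\langle\nabla\Psi(w),u'\rangle.$$
The step $tu'$ is feasible for $t\in[0,1]$. Convexity gives $\Psi(w+u')\le\Psi(w)-\alpha\gamma$, which means that $P\ge\mathcal D(u')+\alpha\gamma$.

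Since $b\theta^2/k\le\alpha$, inequalities (A.4) and (A.5) give
$$u'^\top(\hat S+\lambda I)u'\le4\mathcal D(u')+\lambda\|u'\|^2+\alpha\gamma\le6P.$$
At $u'/12$, the model minimized by Prox is therefore at most $-P/24+\xi$. By (A.4) and (A.5), the change in $\Psi$ along any feasible step is at most the model value plus $\xi$. The next gap thus satisfies
$$\gamma^+\le(1-\alpha/24)\gamma+2\xi.$$
Initially $\gamma\le11L$. After $\lceil24\ell/\alpha\rceil$ steps, $\gamma\le(11+48/\alpha)\xi$, which is a moderate multiple of $\xi$.

**Step 4: the stopping test.** Let $\chi$ be the left side of the test, computed with the exact gradient of $\Psi$. The value actually computed differs from $\chi$ by at most $2R\xi$.

Strong convexity gives $\gamma\le\chi$. Conversely, $\nabla^2\Psi\preceq(8L+\lambda)I$ on $\Omega$. Moving from $w$ toward the maximizing $z$ by the fraction $\lambda/(8L+\lambda)$ shows that $\chi\le(1+8L/\lambda)\gamma$. The test therefore succeeds at the radius of Step 3 at the latest.

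Whenever it succeeds, $\gamma\le2Le^{-\ell/2}$, and so
$$\|w-\bar w\|\le\sqrt{4L/\lambda}\;e^{-\ell/4}\le e^{-\ell/8}.$$
Summing the costs over the doubling radii gives the query bound. ∎

### A.4 Proof of Proposition 5.5

Let $w_\star$ minimize $\Phi$ on $\Omega$. By Lemma 5.3, $w^\circ=C^{-1}(x_\star-x)$ belongs to $\Omega$. Joint convexity of $G$ gives
$$f_\star\le\Phi(w_\star)\le\Phi(w^\circ)\le\tfrac12G(x,C)+\tfrac12f_\star\le f_\star+0.65\Delta.\tag{A.6}$$
Also, $\Phi(0)\le G(x,C)\le f_\star+1.3\Delta$.

Put $a=29/(K\Delta)$ and $A_j=1/\Delta+ja$. Then
$$A_{j+1}y_j=A_jw_j+av_j,\qquad aR^2\lambda=K/29,\qquad a^2R^2\lambda=1/\Delta.$$
Define
$$\mathcal E_j=A_j\big(\Phi(w_j)-\Phi(w_\star)\big)+\frac{\|v_j-w_\star\|^2}{2R^2},$$
so that $\mathcal E_0<2$. Let $\bar w$ be the exact proximal point of $y_j$, and put $\nu_j=\|\bar w-y_j\|$. We prove by induction that
$$\mathcal E_{j+1}\le\mathcal E_j-\frac{\lambda\nu_j^2}{2\Delta}+\frac1K.\tag{A.7}$$

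The preceding cases of (A.7) give $\mathcal E_j\le3$, and hence $\Phi(w_j)\le f_\star+4\Delta$. Moreover, $\|w_j-y_j\|\le58R/K$, so $\frac\lambda2\|w_j-y_j\|^2\le2\Delta$. Thus Lemma 5.4 applies at $y_j$.

Suppose first that $w_{j+1}=\bar w$. The vector $z=\lambda(y_j-\bar w)$ is a subgradient at $\bar w$ of $\Phi$ restricted to $\Omega$. Its subgradient inequalities at $w_j$ and $w_\star$ show that the first term of $\mathcal E_j$ increases by at most
$$\langle z,A_{j+1}\bar w-A_jw_j-aw_\star\rangle=-A_{j+1}\lambda\nu_j^2+a\langle z,v_j-w_\star\rangle.$$
Since $v_{j+1}=\operatorname{proj}_\Omega(v_j-aR^2z)$, the second term increases by at most
$$-a\langle z,v_j-w_\star\rangle+\frac{\lambda\nu_j^2}{2\Delta}.$$
As $A_{j+1}\ge1/\Delta$, these two bounds give (A.7) without the term $1/K$.

As a function of $w_{j+1}\in\Omega$, the quantity $\mathcal E_{j+1}$ has Lipschitz constant at most $240L/\Delta+2K/(29R)$. This constant times $K$ is moderate. The error $e^{-\ell/8}$ in Lemma 5.4 therefore adds at most $1/K$, which proves (A.7).

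Summing (A.7) gives $\mathcal E_K\le3$ and
$$\sum_j\nu_j^2\le6\Delta/\lambda=\mathcal O(R^2/K^2)=\mathcal O(K\theta^2).$$
By Cauchy–Schwarz, $\sum_j\nu_j=\mathcal O(K\theta)$, so Lemma 5.4 gives $\mathcal O(K\ell)$ queries in total. Finally, $A_K=30/\Delta$ and (A.6) give
$$f(x+Cw_K/2)\le\Phi(w_K)\le\Phi(w_\star)+0.1\Delta\le f_\star+0.75\Delta.\qquad∎$$

## Appendix B. Proof of Theorem 6.1

Define $T$ by $T+1=\lfloor(X/160)^{1/3}\rfloor$, and choose $C_2$ so that $T\ge500$. Then
$$160(T+1)^3Z^{10/r}\log Z\le d\le Z.\tag{B.1}$$
We show that no protocol with at most $(T-1)\lceil D/2\rceil$ rounds has the required success probability. This implies the theorem.

**Step 1: a random instance.** Put $m=Z^2$ and $V=\mathbb Z_m^2$, so that $|V|=Z^4$. Draw independent uniform functions $\phi_1,\dots,\phi_T:\mathbb Z_m\to\mathbb Z_m$, which we call tables. Each table defines a permutation of $V$,
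$$\pi_j(z,z')=(z',\,z+\phi_j(z')).$$
Set $z_{-1}=z_0=0$ and $z_j=z_{j-2}+\phi_j(z_{j-1})$. The vertices $v_j=(z_{j-1},z_j)$ satisfy $v_j=\pi_j(v_{j-1})$. We call them the *path*.

Independently, draw uniform vectors $u_{j,v}\in\{\pm d^{-1/2}\}^d$ for $0\le j\le T$ and $v\in V$, and reveal them to all agents. With $c=(8(T+1))^{-1/2}$ and $\mu=c/(2(T+1))$, define
$$f(x)=(\langle u_{0,v_0},x\rangle-c)^r+(\mu\|x\|)^r+\sum_{j=1}^T\sum_{v\in V}\langle u_{j-1,v}-u_{j,\pi_j(v)},x\rangle^r.$$

Choose two agents, Alice and Bob, at distance $D$. Alice receives the tables with odd $j$. Her function is $N$ times the sum of the first two terms and the terms with odd $j$. Bob receives the remaining tables and $N$ times the remaining terms. All other agents have the zero function.

These are convex polynomials. The derivative of order $i$ of each term of $f$ has norm at most
$$i!\,(3+2\|x\|)^r\le i!\,(2r)^re^{\|x\|}.$$
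There are at most $Z^5$ terms, so (3.1) holds with the stated $L$ and $\Lambda=1$.

**Step 2: a good event.** Put $\iota=\sqrt{10(T+1)\log Z/d}$. Let $\mathcal G$ be the event that
$$\Big|\Big\langle u_{j,v},\sum_{i=0}^Tu_{i,v_i}\Big\rangle-\mathbf 1_{v=v_j}\Big|\le\iota\qquad\text{for all }j,v,\tag{B.2}$$
$$|\langle u_{T,v},u_{T,v'}\rangle|\le c^2/8\qquad\text{for all }v\ne v'.\tag{B.3}$$

Condition on the tables and on $u_{j,v}$. The expression inside the absolute value in (B.2) is then a sum of at most $(T+1)d$ independent symmetric variables $\pm1/d$. By Hoeffding's inequality and a union bound, (B.2) fails with probability at most $2(T+1)/Z$. Similarly, (B.3) fails with probability at most
$$Z^8\exp\Big(-\frac d{8192(T+1)^2}\Big)\le\frac1Z,$$
by (B.1) and $T\ge500$. Hence $\mathbb P(\mathcal G)\ge0.9$.

**Step 3: a solution reveals the end of the path.** Assume $\mathcal G$, and put $x^\circ=c\sum_iu_{i,v_i}$. By (B.2),
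$$\|x^\circ\|^2\le c^2(T+1)(1+\iota)\le1/4.$$
Because $\pi_j$ is a permutation, $v=v_{j-1}$ holds exactly when $\pi_j(v)=v_j$. Each affine expression in $f$ therefore has absolute value at most $2c\iota$ at $x^\circ$. By (B.1), $2c\iota\le\mu Z^{-5/r}$. Consequently,
$$f(x^\circ)\le\big(2^{-r}+(TZ^4+1)Z^{-5}\big)\mu^r\le\mu^r/2.$$

Inequality (B.1) also gives $\mu\ge d^{-1/2}$, so $\varepsilon\le\mu^r/4$. Every $\varepsilon$-solution $x$ thus has $f(x)<\mu^r$. All terms of $f$ are nonnegative, so $\|x\|<1$ and every affine expression is smaller than $\mu$ in absolute value. Summing along the path gives
$$\langle u_{T,v_T},x\rangle\ge c-(T+1)\mu=c/2.$$
In particular, the coercive function $f$ has a minimizer in $\mathbb B$, and the instance is valid.

For $x\in\mathbb B$, let $J(x)=\{v:\langle u_{T,v},x\rangle\ge c/2\}$. By (B.3),
$$\frac{c^2|J(x)|^2}4\le\Big\|\sum_{v\in J(x)}u_{T,v}\Big\|^2\le|J(x)|+\frac{c^2|J(x)|^2}8.$$
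Thus $|J(x)|\le64(T+1)$. Every $\varepsilon$-solution determines a list of at most this size that contains $v_T$.

**Step 4: reduction to two parties.** Fix the random bits of the protocol and the vectors $u_{j,v}$. Divide time into $T-1$ blocks of $\lceil D/2\rceil$ rounds.

Given all messages from earlier blocks, an agent's messages in the current block depend only on inputs within distance $\lceil D/2\rceil-1$ of that agent. No such neighborhood contains both Alice and Bob. Each block is therefore one simultaneous exchange, in which each of the two parties sends a function of its own tables and the earlier exchanges.

There are at most $Nd$ rounds and $N^2$ directed links. The complete transcript thus takes at most $2^Z$ values.

**Step 5: round elimination.** We adapt the argument of [18]. Let $\mathcal H_t$ consist of the first $t$ exchanges together with $z_1,\dots,z_t$. Each component of $\mathcal H_t$ is a function of the preceding history and one party's tables. The two parties' tables therefore remain independent given $\mathcal H_t$.

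Let $\delta_t$ be the expected total variation distance between the uniform distribution and the law of $z_{t+1}$ given $\mathcal H_t$. Then $\delta_0=0$.

For $1\le t\le T-1$, let $\mathcal M$ be the message sent in exchange $t$ by the owner of $\phi_{t+1}$. Let $\eta(z)$ be the distance from uniform of the law of $\phi_{t+1}(z)$ given $(\mathcal H_{t-1},\mathcal M)$.

Given $\mathcal H_{t-1}$, the value $z_t$ and the other party's message are jointly independent of $(\phi_{t+1},\mathcal M)$. Also, $z_{t+1}$ is a known shift of $\phi_{t+1}(z_t)$. It follows that
$$\delta_t=\mathbb E\,\eta(z_t)\le\delta_{t-1}+\frac1m\sum_{z\in\mathbb Z_m}\mathbb E\,\eta(z).$$
The entries of $\phi_{t+1}$ are independent. Writing $I$ for mutual information, we obtain
$$\sum_zI\big(\phi_{t+1}(z);\mathcal H_{t-1},\mathcal M\big)\le I\big(\phi_{t+1};\mathcal H_{t-1},\mathcal M\big)\le Z+T\log m\le2Z.$$
Pinsker's and Jensen's inequalities now give $\delta_t\le\delta_{t-1}+\sqrt{Z/m}$. Hence $\delta_{T-1}\le T/\sqrt Z$.

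**Step 6: conclusion.** Let $\hat x$ be the output of whichever of Alice and Bob does not own $\phi_T$. Given $\mathcal H_{T-1}$, it is independent of $z_T$. For any fixed vectors satisfying (B.3),
$$\mathbb P\big(\hat x\in\mathbb B,\ v_T\in J(\hat x)\big)\le\frac T{\sqrt Z}+\frac{64(T+1)}{Z^2}<0.1.$$
By Step 3, the probability that $\mathcal G$ holds and the protocol succeeds is therefore below $0.1$. A correct protocol would make this probability at least $0.9\cdot\frac23=0.6$, a contradiction. ∎
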